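# Causal Representation Learning from Many Modalities in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal biomedical studies measure many interacting systems in each subject, and each system is seen through its own unknown mixing function. Sun et al. (2025) propose to identify the latent variables through the sparsity of the causal connections between modalities. Their criterion ranges over simultaneous changes of basis in all modalities. No efficient method is known for finding the right bases, because every cross-modal block is scrambled on both sides.

We give a polynomial-time algorithm for random sparse cross-modal graphs. With $d$ latent variables per modality, it recovers the graph exactly and the bases to any precision. Up to logarithmic factors, it needs $\nu^{-2}$ modalities, where $\nu$ is the relative variance of a variable's weighted degree toward another modality. Thus polylogarithmically many modalities suffice if the degrees are polylogarithmic. They also suffice at constant edge density if the degrees are heterogeneous. The algorithm tolerates noise. For linear Gaussian mechanisms, it computes the latent variables from a single observational distribution, using polynomially many samples under linear mixing, or derivatives of log-densities under arbitrary smooth mixing.

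## 1 Introduction

Large phenotype cohorts record dozens of modalities for each participant, from retinal images to sleep monitoring. Causal representation learning (CRL) seeks the latent variables behind these measurements and the relations among them. To interpret a learned variable, we need to know that the data determine it and that the learning procedure finds it.

Sun et al. (2025) study the first requirement. Let $G_{mn}$ be the matrix of effects of modality $n$ on modality $m$. Their key condition asks that

$$\sum_{m\ne n}\big\|T_m^{-1}G_{mn}T_n\big\|_0 \tag{1}$$

be minimized only when every $T_m$ is a generalized permutation matrix. They then train a neural network with a sparsity penalty. We ask about the second requirement: *given the blocks in the wrong bases, can the right bases be found efficiently?*

Some assumption on the instance is needed. If one modality is linked to many scalar modalities, minimizing (1) is matrix sparsification, which is NP-hard (McCormick, 1983; Tillmann, 2015). Dictionary learning solves random instances of that one-sided problem, using the fact that each observed column is a sparse combination of basis vectors. In (1), the unknown matrix on the right destroys this property. To learn one modality in this way, we would already have to know another.

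**Theoretically**, we show that having many modalities breaks this circle. Random instances can be solved in polynomial time, although no basis is known in advance (Theorems 4.2 and 4.3). This yields explicit encoders for linear Gaussian latent models under nonlinear mixing (Theorem 4.4). **Algorithmically**, we make the unknown transformations nearly orthogonal, cancel one side by forming Gram matrices, and locate each latent variable from the way its degree varies across modalities. A joint local iteration then removes the remaining error.

## 2 Related Work

**Identifiable multimodal CRL.** The criterion of Sun et al. (2025) has been extended to partly shared variables (Benhamza et al., 2026) and to modalities observed in pairs (Li et al., 2026). Morioka & Hyvärinen (2024) identify grouped variables under conditions that exclude linear Gaussian mechanisms. Their consistency theorem assumes that a global optimum is reached. These results concern the solutions of an optimization problem, whereas we bound the time needed to find one. Our use of mixed derivatives of the log-density follows Hyvärinen & Morioka (2017).

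**Dictionary learning.** Polynomial-time recovery of a square dictionary is known for random sparse coefficients (Spielman et al., 2012), up to constant density (J. Sun et al., 2017). Separable dictionary learning allows a transformation on each side, but all samples share the same two transformations (Hawe et al., 2013; Shakeri et al., 2018). In our problem each pair of transformations occurs once.

**Techniques.** Our whitening step is a sample-split form of the flip-flop, or operator scaling, iteration (Dutilleul, 1999; Gurvits, 2004). Fourth-moment operators come from JADE (Cardoso & Souloumiac, 1993), and Virta et al. (2018) form them from Gram matrices to cancel a rotation on the other side. Pham & Cardoso (2001) separate sources by their changing variances. We also use Gaussian contraction (Ma et al., 2016; Schramm & Steurer, 2017), the cubic iteration of FastICA (Hyvärinen & Oja, 1997), and thresholding followed by local descent (Arora et al., 2015). Our contribution is to make these steps work from a number of blocks that can be polylogarithmic in the dimension, and to converge to all bases jointly.

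**Table 1: Related guarantees.**

| Work | All bases unknown | Nonlinear mixing | Nonlinear mechanisms | Polynomial time |
|---|:-:|:-:|:-:|:-:|
| Spielman et al. (2012); J. Sun et al. (2017) | × | × | × | ✓ |
| Morioka & Hyvärinen (2024) | ✓ | ✓ | ✓ | × |
| Sun et al. (2025); Benhamza et al. (2026) | ✓ | ✓ | ✓ | × |
| **This work** | ✓ | ✓ (given derivatives) | × | ✓ |

## 3 Latent Multimodal Causal Models

**Data-generating processes.** We take the model of Sun et al. (2025) with linear Gaussian mechanisms and a known order of the modalities. For $m=1,\dots,M$, let $z^{(m)}\in\mathbb R^d$ and

$$z^{(m)}=G_{mm}z^{(m)}+a_m\sum_{n<m}G_{mn}z^{(n)}+\epsilon^{(m)},\qquad x^{(m)}=g_m(z^{(m)},\eta^{(m)}). \tag{2}$$

The within-modality matrix $G_{mm}$ is acyclic and otherwise arbitrary, and $a_m\neq0$ is a gain. The noise $\epsilon^{(m)}$ is $\mathcal N(0,\Omega_m)$, with $\Omega_m$ positive diagonal. The modality-specific variable $\eta^{(m)}$ has a smooth positive density. All $\epsilon^{(m)}$ and $\eta^{(m)}$ are independent, and each $g_m$ is an unknown diffeomorphism of Euclidean space.

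**What the data reveal.** Put $\ell_m=\log p(x^{(1)},\dots,x^{(m)})$ and $y^{(m)}=a_m\Omega_m^{-1}(I-G_{mm})z^{(m)}$. Regard $z^{(m)}$ and $y^{(m)}$ as functions of $x^{(m)}$. Expanding the Gaussian density of $\epsilon^{(m)}$ gives

$$\ell_m=\sum_{n<m}\big\langle y^{(m)},G_{mn}z^{(n)}\big\rangle+\big(\text{a function of }x^{(m)}\big)+\big(\text{a function of }x^{(1)},\dots,x^{(m-1)}\big). \tag{3}$$

Fix a base point $x_0$. Let $L_m^\top$ and $R_n$ be the Jacobians of $y^{(m)}$ and $z^{(n)}$ there. Both have rank $d$, and for $n<m$,

$$Y_{mn}:=\frac{\partial^2\ell_m}{\partial x^{(m)}\partial x^{(n)}}(x_0)=L_mG_{mn}R_n. \tag{4}$$

**Example.** Suppose the mixing is linear and the $\eta^{(m)}$ are absent. Then $-Y_{mn}$ is a block of the inverse covariance of the first $m$ modalities. The data are Gaussian, so higher moments carry no further information about the bases.

**Goal.** For convenience let $M=2N$ with $N$ even. Call the first $N$ modalities *early* and the others *late*. We are given the $N\times N$ array (4), with a row for each late modality and a column for each early one. We want every $L_m$ and $R_n$ up to a generalized permutation, and the support of every $G_{mn}$ in the array. The blocks in (1) are the case $L_m=T_m^{-1}$ and $R_n=T_n$, in which this recovers every $T_m$.

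## 4 Recovery Theory

**Remarks on the problem.** A single block reveals only its rank, since the matrices on its two sides are arbitrary. All information about a basis comes from its appearance in several blocks.

**Our high-level approach.** If $R_n$ is orthogonal, it cancels in $Y_{mn}Y_{mn}^\top$. The diagonal of $G_{mn}G_{mn}^\top$ lists the weighted degrees of the variables in modality $m$ toward modality $n$. These degrees fluctuate with $n$, which singles out the true basis. The fluctuations may be much smaller than the off-diagonal part in operator norm, so we amplify them with a fourth-moment operator.

**Notations.** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The map $\operatorname{Diag}$ sets off-diagonal entries to zero. Constants $C,c>0$ depend only on the parameter $b$ below and may change from line to line.

### 4.1 Recovering the Bases and the Graph

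**Condition 4.1 (Recovery Conditions).** Fix $b\ge1$. Let $1\le k\le d/(8b^2)$ and $\theta=k/d$.

- **A1 [Random sparse connections].** The blocks $G_{mn}$ are independent copies of the following $d\times d$ matrix $G$. Draw i.i.d. affinities $\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d\in[0,b]$ with mean $1$ and variance $\sigma^2\geq0$. Given these, make the entries nonzero independently, entry $(i,j)$ with probability $\theta\alpha_i\beta_j$. The nonzero values are independent copies of a symmetric variable $w$, with $1/b\le|w|\le b$, $\mathbb Ew^2=1$ and $\mathbb Ew^4=\mu$.
- **A2 [Fixed transformations].** The matrices $L_m,R_n$ are fixed before the blocks are drawn. Their $d$ singular values lie in $[1/\kappa,\kappa]$.

The algorithm knows $d,k,\sigma,\mu,b$ and $\kappa$. We put

$$\nu=\sigma^2+1/k,\qquad \Lambda=\log(dN\kappa),\qquad \rho=1+\Lambda/k.$$

**Discussion on the conditions.** A variable has on average $k$ neighbors in each other modality. Taking $\sigma=0$ gives Erdős–Rényi blocks. Taking $\sigma>0$ lets a variable be more densely connected to some modalities than to others. Up to constants, $\nu$ is the variance of a weighted degree divided by its squared mean.

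**Theorem 4.2 (Polynomial-Time Recovery).** *Assume Condition 4.1, $d\ge C\Lambda^3$ and*

$$N\ge C\,\nu^{-2}\rho^6\Lambda^4. \tag{5}$$

*There is a randomized algorithm that takes the array $(Y_{mn})$ and a precision $\xi\in(0,\frac12)$, and with probability at least $1-1/d$ returns the following.*

1. *Matrices $\hat U_m,\hat V_n$ with*
$$\hat U_mL_m=(I+\Delta_m)P_m,\qquad R_n\hat V_n=P'_n(I+\Delta'_n),$$
*where $P_m,P_n'$ are generalized permutation matrices and $\|\Delta_m\|,\|\Delta_n'\|\le\xi$.*
2. *The exact support of every block $P_mG_{mn}P_n'$ in the array.*

*After an initial projection to $d\times d$ blocks, it uses $O(N^2d^5\Lambda+N^2d^3\log(1/\xi))$ operations.*

We use real arithmetic and count a $d\times d$ singular value decomposition as $O(d^3)$ operations.

**Interpretation and proof sketch.** Let $\kappa$ be polynomial in $d$. If $\sigma$ is a positive constant and $k\ge\log d$, then $O(\log^4d)$ modalities suffice, even when a constant fraction of the edges is present. For Erdős–Rényi blocks, $k^2\operatorname{polylog}(d)$ modalities suffice. The proof first estimates each basis separately, to error $O(1/\Lambda)$. These estimates reveal the exact zeros of held-out blocks, and the zeros determine the bases exactly.

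For bounded $k$, some growth with $d$ is unavoidable. Suppose $kN\le(\log d)/(4b^2)$. Given the affinities, each variable of a late modality has no edge in the array with probability at least $(1-\theta b^2)^{dN}\ge d^{-1/2}$, independently of the others. With probability at least $1-e^{-\sqrt d}$, some column of $L_m$ therefore never enters the input.

**Theorem 4.3 (Noise Tolerance).** *Assume the hypotheses of Theorem 4.2, with square $L_m,R_n$. Let the input be $Y_{mn}+\Xi_{mn}$, where $\|\Xi_{mn}\|\le\xi(dN\kappa)^{-C}$. The errors may depend arbitrarily on the blocks, but not on the algorithm's random choices. Then the same conclusions can be achieved with probability at least $1-2/d$.*

### 4.2 Recovering the Latent Components

**Theorem 4.4 (Component-wise Recovery).** *Suppose that the array (4) of model (2) satisfies the hypotheses of Theorem 4.2. With probability at least $1-2/d$, one can construct from it, in polynomial time, encoders such that for all $x$,*

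$$\hat z^{(n)}(x^{(n)})=(I+\Delta_n)P_n\big(z^{(n)}(x^{(n)})-z^{(n)}(x^{(n)}_0)\big),\qquad\|\Delta_n\|\le2\xi,$$

*for every early modality $n$, with $P_n$ a generalized permutation matrix. The same holds for every late modality, with $y$ in place of $z$. Evaluating an encoder takes $O(N)$ evaluations of the gradients $\nabla\ell_m$ and one linear solve.*

*Suppose the mixing is linear, the $\eta^{(m)}$ are absent, and $\Sigma$ is the covariance of $x$. Then no derivatives are needed. With probability at least $1-3/d$, a number of samples polynomial in $d,N,\kappa,1/\xi,\|\Sigma\|$ and $\|\Sigma^{-1}\|$ suffices.*

**Implications.** If the late modalities have no internal edges, each $y^{(m)}$ is a coordinate-wise rescaling of $z^{(m)}$, and all latent components are recovered. The early modalities may have arbitrary internal graphs. Some restriction on the last modality is necessary: replacing $z^{(M)}$ by $(I-G_{MM})z^{(M)}$ removes its internal edges and changes neither the data nor the cross-modal blocks.

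## 5 Estimation Procedure

Let $t$ be an even integer in $[8\Lambda,8\Lambda+2]$. Put $\delta=c_0/\Lambda$ and $q=\lceil C_1\nu^{-2}\rho^6\Lambda^3\rceil$, where $c_0$ is small and $C_1$ is then chosen large.

First project each row of the array onto the joint column space of its blocks, and each column onto the joint row space. Use orthonormal bases that depend only on these spaces. The next three steps give a *coarse estimate* for one target row $m$. Columns are treated by transposition.

**Whitening.** Suppose a set $\mathcal C$ of columns carries matrices $V_n$. To *update* a row $m'$ from $\mathcal C$, set

$$U_{m'}=\Big(\frac1{k|\mathcal C|}\sum_{n\in\mathcal C}Y_{m'n}V_nV_n^\top Y_{m'n}^\top\Big)^{-1/2}.$$

Columns are updated from rows by the transposed formula.

Start with a group of $q$ columns with $V_n=I$. Alternately update $q$ unused rows other than $m$ and $q$ unused columns, each group from the preceding one. The $t$-th new group consists of columns. Make it larger, so that it splits into batches $0,\dots,2t$ of size $q$. Update row $m$ from batch $0$. For $n$ in the other batches, put

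$$\tilde W_n=U_mY_{mn}V_nV_n^\top Y_{mn}^\top U_m^\top-kI.$$

**Finding directions.** Let $\gamma=k^2\sigma^2+k\mu-k\theta(3+4\sigma^2)$. For symmetric $X$ and $1\le s\le2t$, define

$$\Phi_s(X)=\frac1\gamma\Big(\frac1q\sum_{n\in\text{batch }s}\tilde W_nX\tilde W_n-k\theta(1+2\sigma^2)X-k\theta(1+\sigma^2)(\operatorname{tr}X)I\Big).$$

Repeat the following trial $Cd^2\Lambda$ times.

1. Draw a symmetric matrix $X_0$ that is standard Gaussian for the Frobenius inner product.
2. Compute $X_s=\Phi_s(X_{s-1})$ for $s=1,\dots,t$.
3. Keep the top unit eigenvector $f$ of $X_t$ if $f^\top\Phi_1(ff^\top)f\ge0.999$.

Choose a maximal set of kept vectors whose pairwise inner products have absolute value at most $1/2$. Make them the columns of a matrix $F$.

**Sharpening.** For $s=t+1,\dots,2t$, replace each column $f$ of $F$ by the unit vector along $\Phi_s(ff^\top)f$. The coarse estimate is $F^\top U_m$.

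**Thresholding.** Let $\mathcal I$ be half of the rows and $\mathcal J$ half of the columns. Compute coarse estimates for $m\in\mathcal I$ using only columns outside $\mathcal J$, and for $n\in\mathcal J$ using only rows outside $\mathcal I$. From now on, call these estimates $U_m$ and $V_n$.

Put $u_{mn}=\|U_mY_{mn}V_n\|_F/\sqrt{dk}$ and fix $(m_0,n_0)\in\mathcal I\times\mathcal J$. Divide $U_m$ by $u_{mn_0}$ and $V_n$ by $u_{m_0n}/u_{m_0n_0}$. Then put $Z_{mn}=U_mY_{mn}V_n$. Declare an edge wherever an entry of $Z_{mn}$ exceeds $1/(2b)$ in absolute value. Let $\mathcal P_{mn}$ be the linear map that sets the entries at declared edges to zero.

**Optimization.** The variable $v=((A_m)_{m\in\mathcal I},(B_n)_{n\in\mathcal J})$ is a tuple of matrices with zero diagonals, equipped with the Euclidean norm. Over $\mathcal I\times\mathcal J$, define

$$\mathcal R(v)=\big(\mathcal P_{mn}[(I+A_m)Z_{mn}(I+B_n)]\big),\qquad \mathcal Lv=\big(\mathcal P_{mn}[A_mZ_{mn}+Z_{mn}B_n]\big).$$

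Let $\lambda=\frac N2k(1-\theta(1+\sigma^2))$. Starting from $v=0$, iterate

$$v\leftarrow\operatorname{clip}\big(v-\lambda^{-1}\mathcal L^*\mathcal R(v)\big). \tag{6}$$

Here $\operatorname{clip}$ caps the singular values of each matrix at $r=C\delta$ and then zeroes its diagonal. After $C\log(dN/\xi)$ iterations, output $\hat U_m=(I+A_m)U_m$ and $\hat V_n=V_n(I+B_n)$.

Repeat with the complements of $\mathcal I$ and $\mathcal J$. Finally, scale each $\hat U_mY_{mn}\hat V_n$ to Frobenius norm $\sqrt{dk}$ and threshold at $1/(2b)$ to obtain the supports.

## 6 Conclusion and Limitations

With enough modalities, random sparse cross-modal structure can be recovered in polynomial time, even though every basis is unknown. **Limitations:** the result is asymptotic, the constants are not optimized, and we report no experiments. The parameters of the random graph are assumed known. The causal application needs linear Gaussian mechanisms and a known order of modalities. Under nonlinear mixing, we do not bound the cost of estimating the derivatives. We have not shown that efficient algorithms need $\nu^{-2}$ modalities, and the case of a fixed number of modalities remains open.

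## A Probabilistic Tools

"With high probability" (w.h.p.) means with failure probability at most $e^{-a\Lambda}$, where any fixed $a$ can be obtained by enlarging the constants. We use $(dN\Lambda)^{O(1)}$ such events, so they hold together with probability at least $1-1/d$. The constants in error bounds do not depend on $c_0$ or $C_1$. Those in the hypotheses of Theorem 4.2 are chosen last.

We use three published inequalities.

- **Norm bound** (Bandeira & van Handel, 2016, Corollary 3.12). Let $X$ be a symmetric $D\times D$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$ in absolute value. If the variances in each row sum to at most $s^2$, then $\Pr(\|X\|>3s+u)\le De^{-cu^2/b^2}$.
- **Matrix Hoeffding** (Tropp, 2012). For $q$ independent centered symmetric $D\times D$ matrices of norm at most $R$, the norm of their sum exceeds $u$ with probability at most $2De^{-u^2/(8qR^2)}$.
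- **Matrix Chernoff** (Tropp, 2012). Consider a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$. Let its mean have extreme eigenvalues $\lambda_-\le\lambda_+$. For $0<u<1$, its spectrum lies in $[(1-u)\lambda_-,(1+u)\lambda_+]$ except with probability $2De^{-u^2\lambda_-/(3R)}$.

The first two extend to nonsymmetric matrices by symmetric dilation.

**Lemma A.1.** *Let $K=Ck\rho$.*

*(i) W.h.p., $\|G\|^2\le K$ and $\big|\|G\|_F^2/(dk)-1\big|\le\delta$.*

*(ii) Let $G_1,\dots,G_q$ be independent copies of $G$. Let $J_n$ be a matrix-valued function of $G_n$, of dimension at most $d^2$, with $\|J_n\|\le R\max(1,\|G_n\|^2/K)^2$. Then w.h.p.*

$$\Big\|\frac1q\sum_n(J_n-\mathbb EJ_n)\Big\|\le CR\sqrt{\Lambda/q}.$$

*Proof.* (i) Given the affinities, the variances in each row and column sum to at most $b^2k$, so the norm bound applies. By Hoeffding's inequality, $\sum_i\alpha_i$ and $\sum_j\beta_j$ lie in $d(1\pm\delta/10)$ except with probability $4e^{-cd\delta^2}$. Given such affinities, $\|G\|_F^2$ is a sum of independent variables in $[0,b^2]$ with mean in $dk(1\pm\delta/3)$. The scalar Chernoff bound finishes the argument, since $d\delta^2\ge C\Lambda$.

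(ii) Apply matrix Hoeffding to the centered versions of $J_n\mathbf 1\{\|G_n\|^2\le K\}$. Since $\|G_n\|\le bd$ always, truncation changes each mean by at most $R(bd)^4e^{-a\Lambda}\le R/\sqrt q$. ∎

**Lemma A.2.** *For fixed symmetric $X$, we have $\mathbb E\,GXG^\top=\theta(\operatorname{tr}X)I$. With $W=GG^\top-kI$,*

$$\mathbb E\,WXW=\gamma\operatorname{Diag}X+k\theta(1+2\sigma^2)X+k\theta(1+\sigma^2)(\operatorname{tr}X)I.$$

*Moreover, $\gamma\ge k^2\nu/2$.*

*Proof.* The entries of $G$ are centered and uncorrelated, with variance $\theta$. This gives the first identity.

Given the affinities, the entries are independent, with variances $s_{ij}=\theta\alpha_i\beta_j$ and fourth moments $\mu s_{ij}$. The conditional mean of entry $(i,l)$ of $GG^\top XGG^\top$ is a sum of three pairings and one fourth cumulant:

$$X_{il}\sum_js_{ij}\sum_js_{lj}+X_{il}\sum_js_{ij}s_{lj}+\mathbf 1_{i=l}\sum_{p,j}X_{pp}s_{ij}s_{pj}+\mathbf 1_{i=l}X_{ii}\sum_j(\mu s_{ij}-3s_{ij}^2).$$

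Averaging over the affinities turns these four terms into

$$(k^2+k\theta\sigma^2)(X+\sigma^2\operatorname{Diag}X),\qquad k\theta(1+\sigma^2)(X+\sigma^2\operatorname{Diag}X),$$

$$k\theta(1+\sigma^2)\big((\operatorname{tr}X)I+\sigma^2\operatorname{Diag}X\big),\qquad \big(k\mu-3k\theta(1+\sigma^2)^2\big)\operatorname{Diag}X.$$

Adding them and subtracting $k^2X$ gives the second identity. Finally, $\mu\ge1$ and $1+\sigma^2\le b$, so $\theta(3+4\sigma^2)\le1/2$ and $\gamma\ge k^2\sigma^2+k/2$. ∎

## B Proof for Theorem 4.2

Put $h=C\rho\sqrt{\Lambda/q}$. For fixed symmetric matrices $S_n$, Lemmas A.1 and A.2 give, w.h.p.,

$$\Big\|\frac1{kq}\sum_nG_nS_nG_n^\top-\bar sI\Big\|\le h\max_n\|S_n\|,\qquad \bar s=\frac1{qd}\sum_n\operatorname{tr}S_n. \tag{7}$$

The same holds with $G_n^\top$, which has the same law as $G_n$. Since $K^2/\gamma\le C\rho^2/\nu$, a large $C_1$ ensures

$$e^{-\Lambda}\le h\le\delta,\qquad ChK^2/\gamma\le\delta. \tag{8}$$

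A coarse estimate uses $O(tq)$ rows and columns, which (5) provides.

By (7) with $S_n=I$, the blocks in row $m$ jointly span the range of $L_m$, and likewise for columns. So w.h.p. the initial projection is a fixed one, and we may assume that all $L_m,R_n$ are square. We may also assume $\xi\le c/d$.

**Step 1: whitening.** Attach $S_n=R_nV_nV_n^\top R_n^\top$ to a column and $L_{m'}^\top U_{m'}^\top U_{m'}L_{m'}$ to a row. Say that a group has *spread* at most $\tau$ if the eigenvalues of all its attached matrices lie in one interval $[s,\tau s]$ with $s>0$. The initial group has spread at most $\kappa^4$.

Suppose a group of columns has spread at most $\tau$, and row $m'$ is updated from it. Put

$$H_{m'}=\frac1{kq}\sum_nG_{m'n}S_nG_{m'n}^\top.$$

Then $U_{m'}=(L_{m'}H_{m'}L_{m'}^\top)^{-1/2}$, so the matrix attached to row $m'$ is $H_{m'}^{-1}$.

The blocks in this sum have not been used before, so they are independent of the $S_n$. Applying (7) to the $S_n$ and to the identity gives

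$$\|H_{m'}-\bar sI\|\le h\tau s,\qquad H_{m'}\succeq(1-h)sI.$$

The number $\bar s$ is the same for all rows in the new group. Thus the eigenvalues of all the $H_{m'}$ lie in one interval of length at most $2h\tau s$, whose left end is at least $(1-h)s$. The new spread is therefore at most $1+4h\tau$. Column updates behave in the same way.

After $t$ rounds, the spread is at most $1+8h+2^{-t}\kappa^4\le1+9h$. For the final group and the target row $m$, there is consequently an $s>0$ with $\|S_n/s-I\|\le9h$ and $\|H_m/s-I\|\le Ch$. By polar decomposition, $U_mL_m=QH_m^{-1/2}$ with $Q$ orthogonal. Writing $W_n=G_{mn}G_{mn}^\top-kI$, we obtain

$$\|Q^\top\tilde W_nQ-W_n\|\le ChK. \tag{9}$$

Condition on the blocks used to compute $U_m$ and the $V_n$. Then $Q$ is fixed, the blocks $G_{mn}$ in batches $1,\dots,2t$ remain independent, and each $\Phi_s$ depends only on its own batch. The steps that produce $F$ are orthogonally equivariant. We therefore take $Q=I$ in Steps 2–4.

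**Step 2: three estimates for each batch.** For a $d\times d$ matrix $F$ with unit columns $f_i$, let $\mathcal T_s(F)$ have columns $\Phi_s(f_if_i^\top)f_i$. Let $F^{\circ3}$ denote the entrywise cube. Each of the following holds w.h.p.:

- **(a)** $\|\Phi_s(X)-\operatorname{Diag}X\|_F\le\delta\|X\|_F$, simultaneously for all symmetric $X$.
- **(b)** $\|\Phi_s(X)-\operatorname{Diag}X\|\le\delta\|X\|$, for any one symmetric $X$ independent of batch $s$.
- **(c)** $\|\mathcal T_s(F)-F^{\circ3}\|\le\delta\|F\|$, for any one such $F$ independent of batch $s$.

To prove them, first replace $\tilde W_n$ by $W_n$. By Lemma A.2, the mean of $\Phi_s$ is then $\operatorname{Diag}$, and the mean of $\mathcal T_s(F)$ is $F^{\circ3}$. Apply Lemma A.1(ii) to the operator $X\mapsto W_nXW_n$, to the matrix $W_nXW_n$, and to the matrix $W_nF\operatorname{Diag}(F^\top W_nF)$. The respective values of $R$ are $K^2$, $K^2\|X\|$ and $K^2\|F\|$.

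By (9), restoring $\tilde W_n$ changes each summand by at most $ChR$. The total error is at most $ChR/\gamma$, and (8) gives the three claims.

**Step 3: finding every direction.** Write $\Psi_s=\Phi_s\cdots\Phi_1$, $\omega=(1+\delta)^t-1$ and $l=\sqrt{\log d}$. Then $8\delta\le\omega\le Cc_0$. Since $\operatorname{Diag}$ is an orthogonal projection, (a) implies

$$\|\Psi_s(X)-\operatorname{Diag}X\|_F\le\omega\|X\|_F\qquad(1\le s\le t). \tag{10}$$

Consider one trial. W.h.p. over the data, each of the following events has probability at least $0.95$ over $X_0$.

1. $\|X_0\|\le4d$. This follows from $\mathbb E\|X_0\|_F^2\le d^2$.
2. $\|\operatorname{Diag}X_0\|\le1.5\,l$. The diagonal entries are standard Gaussians, and $d$ is large.
3. $\|\operatorname{Diag}(X_s-X_0)\|\le3\omega l$ for all $s\le t$. By (10), these at most $d^2$ entries are centered Gaussians of variance at most $\omega^2$.
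4. Estimate (b) holds for $\Phi_s$ and $X_{s-1}$, for all $s\le t$. Since $X_{s-1}$ is independent of batch $s$, this holds w.h.p. jointly over the data and $X_0$. Markov's inequality gives the conditional statement.

On these events, $\|X_s\|\le2l+\frac12\|X_{s-1}\|$, so $\|X_{t-1}\|\le5l$. Hence

$$\|X_t-\operatorname{Diag}X_0\|\le5\delta l+3\omega l\le4\omega l. \tag{11}$$

Fix $i$ and write $X_0=g\,e_ie_i^\top+X'$, where $g$ is a standard Gaussian independent of $X'$. Combine (10), (11) and event 2 with the event $|g|\le2$. This shows that, with probability at least $1/2$,

$$\|\Psi_t(X')-\operatorname{Diag}X'\|\le5\omega l,\qquad\|\operatorname{Diag}X'\|\le1.5\,l.$$

These two inequalities involve only $X'$. Independently, $g\in[1.9\,l,2l]$ with probability at least $2d^{-2}$.

When both occur, $X_t$ is within $7\omega l$ of $\operatorname{Diag}X_0$, whose $i$-th diagonal entry exceeds all the others by at least $0.4\,l$. By the Davis–Kahan bound, the top eigenvector of $X_t$ is within $C\omega$ of $\pm e_i$. Each trial thus finds direction $i$ with probability at least $d^{-2}$, and w.h.p. the trials find every direction.

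By (a), the test statistic $f^\top\Phi_1(ff^\top)f$ is within $\delta$ of $\sum_jf_j^4$. For small $c_0$, the vectors just found pass the test. Conversely, every kept vector satisfies $\max_jf_j^2\ge\sum_jf_j^4\ge0.99$. Two kept vectors have absolute inner product at least $0.98$ if their largest coordinates have the same index, and at most $0.21$ otherwise. So $F$ has exactly one column for each direction.

**Step 4: sharpening.** Relabel the columns of $F$ and change their signs so that $F_{ii}\ge\sqrt{0.99}$. The iteration commutes with this relabeling. Let $F_{\rm off}=F-\operatorname{Diag}F$. Its columns have norm at most $0.1$, but its operator norm may still be large.

For any matrices $A,B$, Cauchy–Schwarz gives

$$|x^\top(A\circ B)y|^2\le\sum_{ij}A_{ij}^2y_j^2\;\sum_{ij}B_{ij}^2x_i^2.$$

So $\|A\circ B\|$ is at most $\|B\|$ times the largest column norm of $A$. In particular, $\|F_{\rm off}^{\circ3}\|\le0.01\|F_{\rm off}\|$.

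By (a), each column of $\mathcal T_s(F)-F^{\circ3}$ has norm at most $\delta$. Each column of $\mathcal T_s(F)$ therefore has diagonal entry at least $0.98$ and off-diagonal norm at most $0.001+\delta$. So the bound $F_{ii}\ge\sqrt{0.99}$ persists after normalization.

The current $F$ is independent of batch $s$, so (c) applies. Removing a diagonal at most doubles the operator norm. Hence

$$\|F_{\rm off}^{\rm new}\|\le\frac{0.01\|F_{\rm off}\|+2\delta(1+\|F_{\rm off}\|)}{0.98}\le\tfrac12\|F_{\rm off}\|+3\delta.$$

Initially $\|F_{\rm off}\|\le\sqrt d$. After $t$ rounds, $\|F_{\rm off}\|\le7\delta$, and thus $\|F-I\|\le8\delta$.

Restore $Q$ and the relabeling. Together with Step 1, this shows that the coarse estimates satisfy

$$U_mL_m=c_m(I+E_m)\Pi_m,\qquad R_nV_n=c_n'\Pi_n'(I+E_n'),\qquad\|E_m\|,\|E_n'\|\le C\delta. \tag{12}$$

Here $c_m,c_n'>0$, and $\Pi_m,\Pi_n'$ are signed permutation matrices.

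**Step 5: exact supports.** The objects in (12) do not depend on the blocks in $\mathcal I\times\mathcal J$. For such a block, put $G'_{mn}=\Pi_mG_{mn}\Pi_n'$.

Each entry of $(I+E_m)G_{mn}'(I+E_n')-G_{mn}'$ is a linear combination of the entries of $G_{mn}$, with coefficient vector of Euclidean norm at most $C\delta$. Given their magnitudes, the entries of $G_{mn}$ have independent uniform signs. By Hoeffding's inequality, all these combinations are w.h.p. at most $C\delta\sqrt\Lambda\le1/(10b)$ in absolute value.

Lemma A.1(i) gives $u_{mn}=c_mc_n'(1+O(\delta))$. The rescaling thus replaces $c_m$ by $(1+O(\delta))/c'_{n_0}$ and $c_n'$ by $c'_{n_0}(1+O(\delta))$. Absorb the factors $1+O(\delta)$ into $E_m$ and $E_n'$. Then

$$Z_{mn}=(I+E_m)G_{mn}'(I+E_n'), \tag{13}$$

and each entry of $Z_{mn}$ is within $1/(5b)$ of the corresponding entry of $G_{mn}'$. Nonzero weights have magnitude at least $1/b$, so thresholding finds the exact support.

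**Step 6: the zeros determine the bases.** Define $\mathcal L_0$ like $\mathcal L$, with $G'_{mn}$ in place of $Z_{mn}$. We claim that w.h.p.

$$\|\mathcal L_0^*\mathcal L_0-\lambda I\|\le\lambda/10. \tag{14}$$

Signed permutations preserve this statement, so we may take $G'_{mn}=G_{mn}$.

If $A$ and $B$ have zero diagonals, then

$$(AG+GB)_{ij}=\sum_{p\ne i}A_{ip}G_{pj}+\sum_{p\ne j}G_{ip}B_{pj}.$$

The entries of $G$ in this sum are distinct from each other and from $G_{ij}$. Cross terms vanish by sign symmetry. For $p\ne i$,

$$\mathbb E\big[\mathbf 1\{G_{ij}=0\}G_{pj}^2\big]=\mathbb E\big[(1-\theta\alpha_i\beta_j)\theta\alpha_p\beta_j\big]=\theta\big(1-\theta(1+\sigma^2)\big),$$

and the same holds for $G_{ip}$ with $p\neq j$. Summing over entries and blocks gives $\mathbb E\,\mathcal L_0^*\mathcal L_0=\lambda I$.

This operator has dimension at most $Nd^2$. It is a sum of independent positive semidefinite terms, one per block, each of norm at most $2\|G_{mn}\|^2$. Truncate as in Lemma A.1 and apply matrix Chernoff. Since $\lambda\ge Nk/4\ge CK\Lambda$, this proves (14).

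Define $v^*$ by

$$I+A_m^*=D_m(I+E_m)^{-1},\qquad I+B_n^*=(I+E_n')^{-1}D_n',$$

where the diagonal matrices $D_m,D_n'=I+O(\delta)$ make the diagonals of $A_m^*$ and $B_n^*$ zero. By (13) and Step 5, $\mathcal R(v^*)=0$. Choose the constant in $r=C\delta$ so that $\|A_m^*\|,\|B_n^*\|\le r$.

The map $\operatorname{clip}$ is a composition of two projections onto convex sets containing $v^*$. It is therefore 1-Lipschitz and fixes $v^*$. Each matrix that it outputs has norm at most $2r$.

Write $\mathcal R(v)=\mathcal R(0)+\mathcal Lv+\mathcal Q(v)$, where $\mathcal Q(v)=(\mathcal P_{mn}[A_mZ_{mn}B_n])$. We have $\|Z_{mn}-G'_{mn}\|\le C\delta\sqrt K$ and

$$AZB-A^*ZB^*=(A-A^*)ZB+A^*Z(B-B^*).$$

Summing over blocks shows that every iterate $v$ satisfies

$$\|\mathcal L-\mathcal L_0\|\le C\delta\sqrt{NK},\qquad\|\mathcal Q(v)-\mathcal Q(v^*)\|\le C\delta\sqrt{NK}\,\|v-v^*\|.$$

Also $\delta\sqrt{NK/\lambda}\le C\delta\sqrt\rho\le Cc_0$. For small $c_0$, (14) now shows that one step of (6) gives

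$$\|v^{\rm new}-v^*\|\le\big\|(I-\lambda^{-1}\mathcal L^*\mathcal L)(v-v^*)\big\|+\lambda^{-1}\|\mathcal L\|\,\|\mathcal Q(v)-\mathcal Q(v^*)\|\le\tfrac12\|v-v^*\|. \tag{15}$$

The initial error is at most $r\sqrt{Nd}$, so the final error is at most $\xi/4$. Up to a scalar,

$$\hat U_mL_m=\big(D_m+(A_m-A_m^*)(I+E_m)\big)\Pi_m.$$

Columns are analogous, and the second run covers the remaining modalities. This proves the first conclusion.

After scaling to Frobenius norm $\sqrt{dk}$, every block $\hat U_mY_{mn}\hat V_n$ is entrywise within $C\delta+C\xi\sqrt K<1/(2b)$ of $\Pi_mG_{mn}\Pi_n'$. This proves the second conclusion.

Finally, there are $2N$ coarse estimates. Each runs $O(d^2\Lambda)$ trials at a cost of $O(Nd^3)$ per trial. One iteration of (6) costs $O(N^2d^3)$. ∎

## C Proof for Theorem 4.3

Errors that depend on the blocks could destroy the independence of the batches. We restore it by smoothing. Add independent $\mathcal N(0,e^{-20\Lambda})$ noise to every input entry, and run the procedure through the first thresholding on this smoothed input. Use the given input, without the added noise, for the rest.

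**Step 1: added noise alone.** Suppose first that $\Xi=0$. The smoothed input is $L_m\tilde G_{mn}R_n$, where the pairs $(G_{mn},\tilde G_{mn})$ are independent across blocks. W.h.p.,

$$\|\tilde G_{mn}-G_{mn}\|_F\le2d\kappa^2e^{-10\Lambda}\le2e^{-8\Lambda}.$$

In Steps 1–5 of Appendix B, the input enters only through (7), (9), and the entrywise and Frobenius estimates of Step 5. Since $h\ge e^{-\Lambda}$, each of these remains true for the smoothed input after doubling its constant. So w.h.p. the procedure returns the exact supports and rescaled estimates satisfying (12), for which the exact blocks $U_mY_{mn}V_n$ satisfy (13).

**Step 2: general errors.** Given the blocks and $\Xi$, the smoothed inputs with and without $\Xi$ are Gaussian with the same covariance. Their total variation distance is at most

$$e^{10\Lambda}N\sqrt d\,\max_{m,n}\|\Xi_{mn}\|\le1/d.$$

The conclusion of Step 1 therefore persists, with additional failure probability at most $1/d$.

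**Step 3: optimization.** After rescaling, $\|U_m\|\|V_n\|\le2\kappa^2$. So $\Xi$ changes $Z_{mn}$ by at most $2\kappa^2\|\Xi_{mn}\|$, and the bounds on $\mathcal L$ and $\mathcal Q$ remain valid. The only other change is that

$$\|\mathcal R(v^*)\|\le CN\sqrt d\,\kappa^2\max_{m,n}\|\Xi_{mn}\|$$

need not be zero. This adds at most $2\lambda^{-1/2}\|\mathcal R(v^*)\|\le\xi/20$ to the right side of (15). The iteration still reaches error $\xi/4$. In the final thresholding, $\Xi$ adds an entrywise error of at most $C\kappa^2\max\|\Xi_{mn}\|$, which does not change the supports. ∎

## D Proof for Theorem 4.4

Apply Theorem 4.2 and put $\hat G_{mn}=\hat U_mY_{mn}\hat V_n$.

**Step 1: early modalities.** Replace block $n$ of $x_0$ by an arbitrary $x^{(n)}$, and let $\Delta z$ be the resulting change in $z^{(n)}$. By (3), for each late $m$, the gradient $\nabla_{x^{(m)}}\ell_m$ changes by exactly $L_mG_{mn}\Delta z$. Multiplying this change by $\hat U_m$ gives

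$$\hat G_{mn}(R_n\hat V_n)^{-1}\Delta z.$$

By (7), the matrices $\hat G_{mn}$ stacked over $m$ have full column rank. One linear solve therefore yields

$$(R_n\hat V_n)^{-1}\Delta z=(I+\Delta_n')^{-1}(P_n')^{-1}\Delta z.$$

Since $\|(I+\Delta_n')^{-1}-I\|\le2\xi$, this is the required encoder.

**Step 2: late modalities.** Replace block $m$ of $x_0$ instead. For each early $n$, the gradient $\nabla_{x^{(n)}}\ell_m$ changes by $R_n^\top G_{mn}^\top\Delta y$. Multiplying by $\hat V_n^\top$ gives $\hat G_{mn}^\top(\hat U_mL_m)^{-\top}\Delta y$. The same argument recovers $(\hat U_mL_m)^{-\top}\Delta y$.

**Step 3: linear mixing.** Here $z^{(n)}=R_nx^{(n)}$ and $y^{(m)}=L_m^\top x^{(m)}$. Taking $x_0=0$, the encoders are $\hat V_n^{-1}x^{(n)}$ and $\hat U_m^{-\top}x^{(m)}$.

The empirical covariance $\hat\Sigma$ of $s$ samples satisfies

$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2(Md)^2\|\Sigma\|^2/s.$$

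If $\|\hat\Sigma-\Sigma\|\le1/(2\|\Sigma^{-1}\|)$, the inverse of each principal submatrix is estimated to within $2\|\Sigma^{-1}\|^2\|\hat\Sigma-\Sigma\|$. Each $-Y_{mn}$ is a block of such an inverse. By Markov's inequality, polynomially many samples meet the tolerance of Theorem 4.3 with probability at least $1-1/d$. ∎
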